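\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\par{\it Proof.\,}}{\hfill\rule{1.3ex}{1.3ex}\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hinf}{{\mathbb{H}_\infty}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Block Diagonal Dominance and Lyapunov Inequalities:
A Gershgorin-Type Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block-diagonal Lyapunov functions make it possible to analyse a large
linear system one subsystem at a time. Sootla, Zheng and
Papachristodoulou showed that such a function exists if a family of
small linear matrix inequalities is feasible, and that this family is
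feasible if a certain comparison matrix is Hurwitz. In this paper, we
give a short, self-contained proof of both statements. The first takes
one summation. For the second, we apply Gershgorin's argument to a
certificate of infeasibility in place of an eigenvector. The proof
needs no scaling vectors, no choice of gains and no Bounded Real Lemma.
We close with two examples relating the argument to classical ones.
\end{abstract}

\section{Introduction}
Diagonal dominance is one of the few easily checked properties that
guarantee a structured solution to a Lyapunov inequality. A strictly
scaled diagonally dominant matrix with a negative diagonal admits a
diagonal solution~\cite{hs}. Block versions of dominance go back at
least to~\cite{fv}, where they serve to locate eigenvalues. Sootla,
Zheng and Papachristodoulou~\cite{szp} measured the diagonal blocks by
$\Hinf$ norms and obtained block-diagonal solutions. Their result has
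two parts. A family of small linear matrix inequalities (LMIs) implies
the Lyapunov inequality \cite[Theorem~1]{szp}, and these LMIs are
feasible whenever a comparison matrix is Hurwitz
\cite[Proposition~6]{szp}.

The difficulty lies in the second part. Its proof in~\cite{szp}, and the
proof of its extension in~\cite{szp2}, take left and right scaling
vectors from positive systems theory, build a gain for each coupling
from them, bound the $\Hinf$ norm of each weighted subsystem, and then
invoke the Bounded Real Lemma. Scaled Riccati equations are also the
tool in the related work~\cite{hp}.

In this paper, we prove both parts without these steps. If the LMIs are
infeasible, a separating hyperplane provides a nonzero matrix. The
Frobenius norms of its block rows obey the inequalities that
Gershgorin's argument gives for an eigenvector with an imaginary
eigenvalue, and a Hurwitz comparison matrix rules these out. Apart from
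linear algebra, we use only the separation theorem for convex sets. For
the first part we claim only a shorter presentation: the cancellation
is that of~\cite{szp}, but evaluating it on a vector removes the need
for a matrix decomposition.

The ingredients have precedents. Separation was applied to diagonal
stability in~\cite{bbp} and to block-diagonal stability in~\cite{chs}.
The closest argument known to us is that of Aleksandrov and Mason
\cite[Theorem~3.1]{am}, who treat positive delay systems with scalar
blocks by taking square roots of the diagonal entries of the separating
matrix. The orthogonal factorisation in Lemma~\ref{lem:key} is taken
from Rantzer's proof of the Kalman--Yakubovich--Popov lemma~\cite{ran},
which also proceeds by separation. Attaching a multiplier to each
coupling is standard in dissipativity theory~\cite{wil}. Our
contribution is to separate once for the whole network, leaving the
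multipliers free, so that the triangle inequality of~\cite{fv} finishes
the proof.

Section~\ref{s:prel} contains definitions and two elementary facts. We
prove the key estimate in Subsection~\ref{ss:key} and the theorem in
Subsection~\ref{ss:main}. The remaining material is not needed for the
proof: Subsection~\ref{ss:test} recovers the explicit gains
of~\cite{szp}, Section~\ref{s:ex} gives examples, and
Section~\ref{s:con} concludes.

\emph{Notation.} The transpose of a real matrix $A$ is $A^\ast$. We
write $|\cdot|$ for the Euclidean norm of a real or complex vector,
$\|\cdot\|_2$ for the induced matrix norm, $\|\cdot\|_F$ for the
Frobenius norm, $\underline{\sigma}$ for the smallest singular value and
$\imath$ for the imaginary unit. The symbols $\succ$, $\succeq$ refer to
definiteness of symmetric matrices, while $>$, $\ge$ are entrywise. In
$\sum_{j\ne i}$ the index $i$ is fixed.

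\section{Preliminaries and Problem Formulation}\label{s:prel}
Fix a partition $\alpha=\{k_1,\dots,k_n\}$ and a square matrix $A$ with
blocks $A_{ij}\in\R^{k_i\times k_j}$. We call $A$
\emph{$\alpha$-diagonally stable} if
\begin{equation}\label{eq:lyap}
PA+A^\ast P\prec 0
\end{equation}
for some $P=\diag\{P_1,\dots,P_n\}\succ0$ with
$P_i\in\R^{k_i\times k_i}$.

A matrix is \emph{Hurwitz} if its eigenvalues have negative real parts.
For a Hurwitz $B\in\R^{k\times k}$ put
\[
\mu(B)=\|(sI-B)^{-1}\|_\Hinf^{-1}
=\min_{\omega\in\R}\underline{\sigma}(\imath\omega I-B),
\]
and put $\mu(B)=0$ for all other $B$. In either case,
\begin{equation}\label{eq:mu}
|(\imath\omega I-B)z|\ge\mu(B)|z|
\quad\text{for all }\omega\in\R,\ z\in\mathbb{C}^k.
\end{equation}
We abbreviate $\mu_i=\mu(A_{ii})$.

\begin{defn}[\cite{szp}]
The \emph{comparison matrix} $\cM^\alpha(A)\in\R^{n\times n}$ has
diagonal entries $-\mu_i$ and off-diagonal entries $\|A_{ij}\|_2$.
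\end{defn}

This matrix is \emph{Metzler}, that is, nonnegative off the diagonal. To
pass from its stability to~\eqref{eq:lyap} we use two standard facts,
whose proofs we recall.

\begin{prop}\label{prop:metz}
Let $M$ be Metzler and Hurwitz. If $v\ge0$ and $Mv\ge0$, then $v=0$.
\end{prop}
\begin{pf}
Since $M+cI\ge0$ for large $c$, we have $e^{tM}\ge0$ for $t\ge0$. Thus
$e^{tM}v$ has derivative $e^{tM}Mv\ge0$, and $0\le v\le e^{tM}v\to0$ as
$t\to\infty$.
\end{pf}

\begin{prop}\label{prop:sep}
If a linear space $\cL$ of real symmetric $m\times m$ matrices has no
negative definite element, then there is a nonzero
$Z\in\R^{m\times m}$ with $\tr(Z^\ast SZ)=0$ for all $S\in\cL$.
\end{prop}
\begin{pf}
Separating $\cL$ from the negative definite cone gives a symmetric
$H\ne0$ with $\tr(HS)\ge\tr(HT)$ for all $S\in\cL$ and $T\prec0$.
Scaling $S$ shows that $\tr(HS)=0$. Then $\tr(HT)\le0$ for all
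$T\prec0$, so $H\succeq0$. Take $Z=H^{1/2}$.
\end{pf}

\section{Diagonal Dominance via Separation}
\subsection{A Property of the Diagonal Blocks}\label{ss:key}
Inequality~\eqref{eq:mu} bounds $|y-Bz|$ from below when $y$ is an
imaginary multiple of $z$. We need its matrix analogue.

\begin{lem}\label{lem:key}
Let $B\in\R^{k\times k}$ and $X,Y\in\R^{k\times m}$. If
$XY^\ast+YX^\ast=0$, then $\|Y-BX\|_F\ge\mu(B)\|X\|_F$.
\end{lem}
\begin{pf}
By assumption, $|(X-Y)^\ast z|=|(X+Y)^\ast z|$ for all $z\in\R^k$. Hence
$(X-Y)^\ast z\mapsto(X+Y)^\ast z$ is a well-defined linear isometry
between subspaces of $\R^m$. Extending it to $\R^m$ gives an orthogonal
$Q$ with $X+Y=(X-Y)Q$.

Let $h\in\mathbb{C}^m$ be an eigenvector of $Q$ with eigenvalue $\zeta$.
Then $|\zeta|=1$ and
\[
(\zeta+1)Yh=(\zeta-1)Xh.
\]
If $\zeta=-1$, then $Xh=0$. Otherwise $Yh=\imath\omega Xh$ with $\omega$
real, and~\eqref{eq:mu} applies. In both cases
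$|(Y-BX)h|\ge\mu(B)|Xh|$. Square this inequality and sum it over an
orthonormal eigenbasis of $Q$.
\end{pf}

\subsection{Existence of $\alpha$-diagonal Lyapunov Matrices}
\label{ss:main}
The next proposition contains the Gershgorin argument.

\begin{prop}\label{prop:ric}
If $\cM^\alpha(A)$ is Hurwitz, then there are matrices $P_i\succ0$ and
scalars $\gamma_{ij}>0$, $i\ne j$, such that for all $i$
\begin{multline}\label{eq:ric}
R_i:=P_iA_{ii}+A_{ii}^\ast P_i\\
+\sum_{j\ne i}\bigl(\gamma_{ji}I
+P_iA_{ij}A_{ij}^\ast P_i/\gamma_{ij}\bigr)\prec0.
\end{multline}
\end{prop}
\begin{pf}
Consider the quadratic forms
\begin{multline}\label{eq:q}
q(x,u)=2\sum_i x_i^\ast P_i
\Bigl(A_{ii}x_i+\sum_{j\ne i}A_{ij}u_{ij}\Bigr)\\
+\sum_i\sum_{j\ne i}\gamma_{ij}\bigl(|x_j|^2-|u_{ij}|^2\bigr)
\end{multline}
in the variables $x_i\in\R^{k_i}$ and $u_{ij}\in\R^{k_j}$. As the $P_i$
range over all symmetric matrices and the $\gamma_{ij}$ over all reals,
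these forms make up a linear space.

Suppose that none of them is negative definite, and take $Z\ne0$ from
Proposition~\ref{prop:sep}. Split $Z$ into block rows $X_i$, $U_{ij}$
matching the variables, and put
$Y_i=A_{ii}X_i+\sum_{j\ne i}A_{ij}U_{ij}$. The sum of $q$ over the
columns of $Z$ is
\begin{multline*}
\sum_i\tr\bigl(P_i(X_iY_i^\ast+Y_iX_i^\ast)\bigr)\\
+\sum_i\sum_{j\ne i}\gamma_{ij}
\bigl(\|X_j\|_F^2-\|U_{ij}\|_F^2\bigr).
\end{multline*}
It vanishes for all $P_i$ and $\gamma_{ij}$, so
\[
X_iY_i^\ast+Y_iX_i^\ast=0,\qquad \|U_{ij}\|_F=\|X_j\|_F.
\]
With $v_i=\|X_i\|_F$, Lemma~\ref{lem:key} and the triangle inequality
give
\begin{equation}\label{eq:gersh}
\mu_iv_i\le\Bigl\|\sum_{j\ne i}A_{ij}U_{ij}\Bigr\|_F
\le\sum_{j\ne i}\|A_{ij}\|_2\,v_j.
\end{equation}
This says that $\cM^\alpha(A)v\ge0$. By Proposition~\ref{prop:metz} we
get $v=0$, and hence $Z=0$, a contradiction.

So some $q$ is negative definite. Setting $x=0$ shows that
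$\gamma_{ij}>0$. Setting $u_{ij}=A_{ij}^\ast P_ix_i/\gamma_{ij}$ turns
$q$ into $\sum_ix_i^\ast R_ix_i$, so $R_i\prec0$. In particular,
$C_i:=-P_iA_{ii}-A_{ii}^\ast P_i\succ0$. Each $A_{ii}$ is Hurwitz, since
otherwise $\mu_i=0$ and the $i$th unit vector would violate
Proposition~\ref{prop:metz}. Therefore
$P_i=\int_0^\infty e^{tA_{ii}^\ast}C_ie^{tA_{ii}}\,dt\succ0$.
\end{pf}

The LMIs of~\cite{szp} have unknowns $P_i\succ0$ and
$W_{ij},V_{ji}\succeq0$ of order $k_i$. For all $i$ and all $j\ne i$
they require
\begin{subequations}\label{eq:lmi}
\begin{gather}
P_iA_{ii}+A_{ii}^\ast P_i+V_{ii}+W_{ii}\preceq0,\label{eq:a}\\
\begin{pmatrix}W_{ij}&-P_iA_{ij}\\-A_{ij}^\ast P_i&V_{ij}\end{pmatrix}
\succeq0,\label{eq:b}\\
V_{ii}\succ\sum_{l\ne i}V_{li},\qquad
W_{ii}\succ\sum_{l\ne i}W_{il}.\label{eq:c}
\end{gather}
\end{subequations}
Parts (i) and (ii) below are Theorem~1 and Proposition~6 of~\cite{szp},
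respectively.

\begin{thm}\label{thm:main}
Let $A$ be a real $\alpha$-partitioned matrix.

(i) For every solution of~\eqref{eq:lmi}, the matrix
$P=\diag\{P_1,\dots,P_n\}\succ0$ satisfies~\eqref{eq:lyap}, so $A$ is
$\alpha$-diagonally stable.

(ii) If $\cM^\alpha(A)$ is Hurwitz, then~\eqref{eq:lmi} has a solution
in which every $V_{ij}$, including $V_{ii}$, is a multiple of the
identity. In particular, $A$ is $\alpha$-diagonally stable.
\end{thm}
\begin{pf}
(i) By~\eqref{eq:b},
$2x_i^\ast P_iA_{ij}x_j\le x_i^\ast W_{ij}x_i+x_j^\ast V_{ij}x_j$ for
$j\ne i$. Summing, and using~\eqref{eq:a} and~\eqref{eq:c}, we get for
$x\ne0$
\[
2x^\ast PAx\le\sum_ix_i^\ast
\Bigl(\sum_{j\ne i}(W_{ij}+V_{ji})-W_{ii}-V_{ii}\Bigr)x_i<0.
\]

(ii) Take $P_i$, $\gamma_{ij}$ from Proposition~\ref{prop:ric}, and
$\varepsilon>0$ with $R_i+2\varepsilon I\preceq0$ for all $i$. Set
\begin{align*}
V_{ij}&=\gamma_{ij}I,&
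W_{ij}&=P_iA_{ij}A_{ij}^\ast P_i/\gamma_{ij},\\
V_{ii}&=\varepsilon I+\sum_{j\ne i}V_{ji},&
W_{ii}&=\varepsilon I+\sum_{j\ne i}W_{ij},
\end{align*}
where $j\ne i$ in the first line. Then~\eqref{eq:a} and~\eqref{eq:c}
hold by construction, and~\eqref{eq:b} holds because the Schur
complement of $V_{ij}\succ0$ is zero.
\end{pf}

\begin{rem}
To get only $\alpha$-diagonal stability from a Hurwitz $\cM^\alpha(A)$,
even the multipliers are unnecessary. If no symmetric block-diagonal $P$
satisfies~\eqref{eq:lyap}, Proposition~\ref{prop:sep} gives $X\ne0$ such
that the block rows of $X$ and $Y=AX$ satisfy
$X_iY_i^\ast+Y_iX_i^\ast=0$. Then~\eqref{eq:gersh} with $U_{ij}=X_j$
forces $X=0$. So a symmetric block-diagonal solution exists, and it is
positive definite by the integral formula above.
\end{rem}

\subsection{Decoupled Stability Tests}\label{ss:test}
Once the gains $\gamma_{ij}$ are fixed, the
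inequalities~\eqref{eq:ric} decouple. Our proof did not have to name the
gains, but the same argument also justifies the explicit choice made
in~\cite{szp}. Write $m_{ij}=\|A_{ij}\|_2$ for $i\ne j$.

\begin{prop}
Let the vectors $d,e>0$ satisfy $\cM^\alpha(A)d<0$ and
$\cM^\alpha(A)^\ast e<0$. Then~\eqref{eq:ric} has solutions $P_i\succ0$
for $\gamma_{ij}=m_{ij}e_i/d_j$, where the quotients with $A_{ij}=0$ are
omitted.
\end{prop}
\begin{pf}
The hypothesis gives $\mu_i>0$, so each $A_{ii}$ is Hurwitz. This
settles the case where all $m_{ij}$ vanish. Otherwise, delete
from~\eqref{eq:q} the variables $u_{ij}$ with $A_{ij}=0$, and use the
multipliers $t\gamma_{ij}$ with one free parameter $t\in\R$. A negative
definite form in this space has $t>0$. Dividing it by $t$, we can finish
as in Proposition~\ref{prop:ric}.

If there is no such form, we obtain $Z\ne0$ with
$X_iY_i^\ast+Y_iX_i^\ast=0$ and
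\[
\sum_i\sum_{j\ne i}\gamma_{ij}\|U_{ij}\|_F^2
=\sum_i\sum_{j\ne i}\gamma_{ij}v_j^2,
\]
where $v_j=\|X_j\|_F$ and the deleted terms are left out. In particular,
$v\ne0$. Lemma~\ref{lem:key}, the Cauchy--Schwarz inequality and
$\sum_{j\ne i}m_{ij}d_j<\mu_id_i$ give
\[
\mu_i^2v_i^2\le\Bigl(\sum_{j\ne i}m_{ij}\|U_{ij}\|_F\Bigr)^2
\le\frac{\mu_id_i}{e_i}\sum_{j\ne i}\gamma_{ij}\|U_{ij}\|_F^2.
\]
Multiplying by $e_i/(\mu_id_i)$ and summing over $i$ yields
\[
\sum_j\Bigl(\mu_je_j-\sum_{i\ne j}m_{ij}e_i\Bigr)\frac{v_j^2}{d_j}\le0,
\]
with the inner sum taken over $i$. This is impossible, since every
bracket is positive.
\end{pf}

\begin{rem}
For Hurwitz blocks $A_{ii}$, a sharper test is given in~\cite{szp2}. Its
comparison matrix has diagonal entries $-1$ and off-diagonal entries
$g_{ij}=\|(sI-A_{ii})^{-1}A_{ij}\|_\Hinf$. The conclusion of
Theorem~\ref{thm:main}(ii) also follows when this matrix is Hurwitz.
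Indeed, apply the proof of Lemma~\ref{lem:key} to $X_i$, $Y_i$. Each
eigenvector $h$ satisfies either $X_ih=0$ or
\[
X_ih=\sum_{j\ne i}(\imath\omega I-A_{ii})^{-1}A_{ij}U_{ij}h,
\]
so $|X_ih|\le\sum_{j\ne i}g_{ij}|U_{ij}h|$. Minkowski's inequality over
the eigenbasis gives $v_i\le\sum_{j\ne i}g_{ij}v_j$, which
replaces~\eqref{eq:gersh}.
\end{rem}

\section{Examples}\label{s:ex}
\emph{Example 1.} For $k=1$, the matrices $X$ and $Y$ in
Lemma~\ref{lem:key} are orthogonal row vectors and $B=b$ is a scalar.
The lemma then follows from the identity
$|Y-bX|^2=|Y|^2+b^2|X|^2$. Thus, for scalar blocks, the classical
diagonal stability result recalled in the Introduction comes down to
separation, Pythagoras' theorem and the triangle inequality.

\emph{Example 2.} Let $B$ be Hurwitz, let $0<\delta<\mu(B)$, and take
\[
A=\begin{pmatrix}B&\delta I\\ \delta I&B\end{pmatrix},
\]
a family used for another purpose in~\cite{szp}. Its comparison matrix
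has eigenvalues $-\mu(B)\pm\delta<0$, so Proposition~\ref{prop:ric}
applies. By symmetry we may assume that $\gamma_{21}\ge\gamma_{12}$.
Then $S=P_1/\gamma_{12}\succ0$ satisfies
\[
SB+B^\ast S+\delta^2S^2+I\prec0.
\]
This is the hard direction of the Bounded Real Lemma for
$\delta(sI-B)^{-1}$. Proposition~\ref{prop:ric} therefore contains a
nontrivial case of the result that the earlier proofs quote.

\section{Conclusion}\label{s:con}
We proved the block-diagonal stability theorem of~\cite{szp}, together
with feasibility of its LMIs for a Hurwitz comparison matrix, from one
separation and the Gershgorin inequality~\eqref{eq:gersh}. The argument
establishes existence and does not supply a new algorithm. The matrices
$P_i$ can still be computed from the LMIs~\eqref{eq:lmi}, or from
Riccati equations as described in~\cite{szp,szp2}.

\end{document}
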